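\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\m}{\mathbf{m}}

\title{The deep discontinuous phase of ReLU networks:\\ a short proof by self-refinement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short self-contained proof of the theorem of Yarotsky and Zhevnerchuk that, for every $p\in(\frac rd,\frac{2r}d]$, ReLU networks with $W$ weights and $O(W^{pd/r-1})$ layers approximate $d$-variate functions of smoothness $r>0$ with uniform error $O(W^{-p})$. The proof iterates one step: a fixed number of copies of a network, together with one table of bounded integers, reduce its error by an arbitrarily large constant factor. In particular, we store no polynomial coefficients, use no multiplication subnetworks, and need no separate argument at the endpoint $p=\frac{2r}d$. Finally, we show that the same step without rounding gives the shallow continuous phase $p=\frac rd$.
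\end{abstract}

\section{Introduction}

A deep network can read the digits of its own weights, and so it can use far more digits than it has parameters. To turn this ability into an optimal approximation rate, one has to describe a smooth function by as few digits as possible and make the network rebuild the function from them. Existing proofs do this with a specially designed code for local polynomials, a decoder for that code, and subnetworks that evaluate the polynomials. It is natural to ask: \emph{how much of this machinery is necessary?}

To be specific, let $F_{r,d}$ be the unit H\"older ball of smoothness $r>0$ on $[0,1]^d$ (see Section~\ref{sec:prelim}). We are interested in the \emph{rates} $p$ for which ReLU networks with $W$ weights provide approximations $\widetilde f_W$ with
\begin{equation}\label{eq:rate}
\sup_{f\in F_{r,d}}\|f-\widetilde f_W\|_\infty=O(W^{-p}).
\end{equation}
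These rates are described by the phase diagram of Yarotsky and Zhevnerchuk \cite{YZ}. Weights that depend continuously on $f$ allow only $p\le\frac rd$ (\cite{DHM}). Bounds on the VC-dimension exclude $p>\frac{2r}d$ (\cite{GJ}) and force a depth of order at least $W^{pd/r-1}/\log W$ in between (\cite{BHLM}). The main theorem of \cite{YZ} is the matching construction: all rates $p\in(\frac rd,\frac{2r}d]$ are achieved at depth $O(W^{pd/r-1})$. The case $r\le1$ had been settled in \cite{Y18}.

The difficulty can be seen by counting digits. With the bit extraction technique of \cite{BMM}, a network of size $W$ can read a table of $\sim W^2$ bounded integers. Accuracy $\epsilon$ calls for a grid with $\sim\epsilon^{-d/r}$ cells, so at $p=\frac{2r}d$ we can afford $O(1)$ digits per cell. But a single value of $f$ already takes $\sim\log(1/\epsilon)$ digits. Storing local data independently, as in \cite{LSYZ}, therefore loses a logarithm.

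We know of three ways to avoid this loss for general $r$. In \cite{YZ}, following the entropy estimate of \cite{KT}, the network walks through neighboring cells, predicts the Taylor coefficients in each cell from those in the preceding one, and adds stored corrections. Siegel \cite{Siegel} and Yang \cite{Yang} expand $f$ into piecewise polynomials on many scales and encode the coefficients of each scale. Most recently, Nagler \cite{Nagler} arranges each array of Taylor coefficients into a sequence by joining its rows with Hermite bridges, stores quantized higher-order differences of that sequence, and decodes them by a discrete Taylor--Newton recursion. The results of \cite{Yang,Nagler} imply the theorem of \cite{YZ} and go beyond it. In all three approaches the decoded polynomials are evaluated by approximate multiplication, a technique from \cite{Y17}.

\paragraph{Contribution of this paper.}
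We let \emph{a less accurate network for the same function} serve as the predictor. If a network $g$ approximates $f$ with error $A\epsilon$, then the rounded values of $(f-g)/\epsilon$ are bounded integers, so no code has to be designed. One such integer gives $f$ at one point of a cell. We reach the rest of the cell by calling $g$ at a few more points and combining the answers with \emph{constant} coefficients. Specifically:
\begin{itemize}
\item In Section~\ref{sec:deep}, we obtain in this way the main theorem of \cite{YZ} for all $r$, $d$ and $p$, including the depth bound. The complete proof, in Section~\ref{sec:proof}, relies only on Taylor's theorem and univariate Lagrange interpolation.
\item In Section~\ref{sec:shallow}, we obtain the shallow continuous phase from the same construction.
\item In Section~\ref{sec:compare}, we compare the proof with the earlier ones.
\end{itemize}

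Two of our three lemmas are known tools, which we reprove in full. Lemma~\ref{lm:table} is the bit extraction of \cite{BMM} in the table form used in \cite{LSYZ}, with gaps between the admissible codes as in \cite{SS}. Lemma~\ref{lm:cell} treats cell boundaries by the median method of \cite{LSYZ}; versions with $O(d)$ copies of the network appear in \cite{Siegel,Nagler}. The general idea of coding a function by successive corrections is also old (see \cite{BS} and, for networks, \cite{Siegel}). Comparing an increment with dilated increments, as we do in Lemma~\ref{lm:ray}, is familiar from Richardson extrapolation and from the proof of Marchaud's inequality \cite[Chapter~2]{DL}. What is new, to our knowledge, is the refinement step \eqref{eq:idea} and the recursive proof built on it.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Smooth functions.}
Our setting is that of \cite{YZ}. Write $r=k+\alpha$, where $k\ge0$ is an integer and $0<\alpha\le1$. The ball $F_{r,d}$ consists of the functions $f\in C^k([0,1]^d)$ whose partial derivatives of orders $0,\dots,k$ are bounded by $1$ and whose derivatives of order $k$ are $\alpha$-H\"older with constant $1$. This ball is equicontinuous. By Taylor's theorem, the degree-$k$ Taylor polynomial $P_\z$ of $f\in F_{r,d}$ at $\z$ satisfies
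\begin{equation}\label{eq:taylor}
|f(\x)-P_\z(\x)|\le c_{r,d}\|\x-\z\|_\infty^r,\qquad \x,\z\in[0,1]^d.
\end{equation}

\paragraph{Neural networks.}
An architecture is an arbitrary directed acyclic graph of units. A hidden unit applies the ReLU $u\mapsto u_+=\max(u,0)$ to an affine function of its inputs, and the output unit is affine. The number of weights $W$ includes the biases. The number of layers $L$ is the largest number of hidden units on a path.

While constructing networks we also allow affine hidden units, so that sizes add when networks are connected. These units are removed once, at the very end, using $u=u_+-(-u)_+$. This preserves $L$ and multiplies $W$ by at most $4$.

Absolute values, maxima and minima are computed by $|u|=u_++(-u)_+$, $\max(u,v)=u+(v-u)_+$ and $\min(u,v)=u-(u-v)_+$. By a \emph{staircase with $n$ steps} we mean a function taking prescribed values $v_1,\dots,v_n$ on disjoint intervals $[a_1,b_1],\dots,[a_n,b_n]$ (possibly points), listed from left to right. We implement it as
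\[
y\mapsto v_1+\sum_{j=1}^{n-1}(v_{j+1}-v_j)\,\frac{(y-b_j)_+-(y-a_{j+1})_+}{a_{j+1}-b_j},
\]
with one layer and $O(n)$ weights. The values $v_j$ enter only the output weights, and do so linearly.

\paragraph{Approximations.}
An architecture \emph{has accuracy $\epsilon$} if for each $f\in F_{r,d}$ some assignment of its weights gives a function $g$ with $\|f-g\|_\infty\le\epsilon$ on $[0,1]^d$. Thus the weights may depend on $f$, while the architecture may not.

\section{The deep discontinuous phase by self-refinement}\label{sec:deep}

Our main result is a new proof of the following statement.

\begin{theorem}[The deep discontinuous phase]\label{th:deep}
Let $r>0$, $d\ge1$ and $p\in(\frac rd,\frac{2r}d]$. For every $W\ge1$ there is a ReLU architecture with at most $W$ weights and at most $W^{pd/r-1}$ layers that has accuracy $c_{r,d,p}W^{-p}$.
\end{theorem}

This is \cite[Theorem~3.3]{YZ}; the constant factor allowed there in the depth has been absorbed into the accuracy. We explain the idea here and give the complete argument in Section~\ref{sec:proof}.

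\medskip\noindent\emph{Sketch of proof.}
Suppose that a network $g$ approximates $f$ with error $A\epsilon$, where $A$ is a large constant. Cut the cube into cells of side $\sim\epsilon^{1/r}$, mark a point $\z$ in each cell, and store the integer $b=\lfloor(f-g)(\z)/\epsilon\rfloor\in[-A,A]$. Then $g(\z)+\epsilon b$ is within $\epsilon$ of $f(\z)$.

It remains to find the increment $f(\x)-f(\z)$ for $\x$ in the same cell. The network $g$ is too crude to measure it directly, so we measure a magnified increment and scale it back. For $1<r\le2$ this gives
\[
f(\x)\approx g(\z)+\epsilon b+\frac{g(\z+\lambda(\x-\z))-g(\z)}{\lambda},
\]
and in the last term the error of $g$ is divided by $\lambda$. For general $r$ we interpolate along the same ray:
\begin{equation}\label{eq:idea}
f(\x)\approx\sum_{j=0}^k\ell_j(1/\lambda)\,g\big(\z+j\lambda(\x-\z)\big)+\epsilon b,
\end{equation}
where $\ell_j$ are the Lagrange polynomials for the nodes $0,\dots,k$. The coefficients $\ell_j(1/\lambda)$ do not depend on $\x$, so they are ordinary weights. With $\lambda\sim A$ the error drops from $A\epsilon$ to $3\epsilon$, or to $4\epsilon$ after a median of $2d+1$ copies has taken care of the cell boundaries.

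The new network contains $K=(2d+1)(k+1)$ copies of $g$, and \emph{$K$ does not depend on $A$}. The table of the integers $b$ costs $O(\epsilon^{-1/p})$ weights and $O(\epsilon^{1/p-d/r})$ layers. Hence the size $W(\epsilon)$ at accuracy $\epsilon$ obeys
\[
W(4\epsilon)\le K\,W(A\epsilon)+O(\epsilon^{-1/p}).
\]
For large $A$ this recurrence gives $W(\epsilon)=O(\epsilon^{-1/p})$, while the added layers form a geometric series. \qed

\section{The shallow continuous phase}\label{sec:shallow}

Rounding is the only operation in our construction that is discontinuous in $f$. If we omit it, we get the other feasible phase of the diagram.

\begin{theorem}[The shallow continuous phase]\label{th:shallow}
For every $W\ge2$ there is a ReLU architecture with at most $W$ weights and at most $c_{r,d}\log W$ layers that has accuracy $c_{r,d}W^{-r/d}$, with weights depending continuously on $f$ in the uniform norm.
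\end{theorem}

This is \cite[Theorem~3.1]{YZ}, which sharpens a result of \cite{Y17}. The proof is in Section~\ref{sec:proofshallow}.

\section{Comparison of the constructions}\label{sec:compare}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabularx}{\textwidth}{YYYYY}
\toprule
 & Yarotsky and Zhevnerchuk \cite{YZ} & Siegel \cite{Siegel}, Yang \cite{Yang} & Nagler \cite{Nagler} & This paper\\
\midrule
Stored digits & corrections to Taylor coefficients & multiscale polynomial coefficients & higher differences of Taylor coefficients & errors of the previous network\\
Arrangement of cells & path through neighbors & arbitrary & rows joined by Hermite bridges & arbitrary\\
Multiplication subnetworks & yes & yes & yes & none\\
Cell boundaries & partitions of unity & order statistics & median & median\\
\bottomrule
\end{tabularx}
\caption{Constructions reaching $p=\frac{2r}d$ for all $r>0$. Each of them uses bit extraction.}\label{tab:compare}
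\end{table}

The papers \cite{Siegel,Yang,Nagler} have more general aims, so it is fairer to compare ingredients than lengths. Table~\ref{tab:compare} lists ingredients that remain when those proofs are restricted to H\"older balls and to weights of unrestricted magnitude. Every construction reads a table and locates the cell of the input, as we do in Lemmas~\ref{lm:table} and~\ref{lm:cell}. The earlier ones must in addition quantize arrays of polynomial coefficients, prove that these arrays can be compressed, rebuild the polynomials inside the network, and evaluate them by approximate products. Here these tasks are replaced by the two inequalities of Lemma~\ref{lm:ray}, the three-term identity \eqref{eq:three} and a linear recurrence. No derivative of $f$ is ever stored or computed.

\section{Discussion}

The proof separates the two sources of the rate $\frac{2r}d$. Smoothness determines the number of cells, $\epsilon^{-d/r}$, through polynomial approximation on line segments. The factor $2$ comes from reading a table of $nS$ entries with $O(n+S)$ weights. The repeated magnification in \eqref{eq:idea} plays the role that the self-similar sawtooth expansion of $x^2$ plays in \cite{Y17}, but it acts on $f$ itself. This is why no products are needed.

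We have aimed only at a simple proof of the ReLU rates. Our constants are large and, as in \cite{YZ}, the weights have unrestricted magnitude and precision. We do not recover the bounded weights and the logarithmic gain in width of \cite{Nagler}, or the Sobolev and Besov estimates of \cite{Siegel,Yang}. The separate results of \cite{YZ} on fixed width and on other activation functions are also outside our scope.

\appendix

\section{Theorem \ref{th:deep}: proof details}\label{sec:proof}

We first prove the two standard lemmas, then the interpolation lemma, and finally construct and iterate the refinement step. For an integer $M\ge2$, the \emph{cells} are the cubes
\[
\Delta_\m=\tfrac1M\big(\m+[0,1]^d\big),\qquad \m\in\{0,\dots,M-1\}^d.
\]

\subsection{Reading a table}

\begin{lemma}\label{lm:table}
Fix an integer $A\ge1$. For all integers $n,S\ge1$ there is an architecture with $O(n+S)$ weights and $O(S)$ layers that can compute any map $i\mapsto b_i$ from $\{0,\dots,nS-1\}$ to $\{-A,\dots,A\}$. The implied constants depend only on $A$.
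\end{lemma}

\begin{proof}
Let $B=4A+1$ and $w_i=\sum_{j=i}^{nS-1}b_jB^{i-j}$. Then $|w_i-b_i|\le\frac A{B-1}=\frac14$. If $R$ is the staircase equal to $a$ on $[a-\frac14,a+\frac14]$ for $a=-A,\dots,A$, we therefore have
\begin{equation}\label{eq:shift}
b_i=R(w_i),\qquad w_{i+1}=B(w_i-b_i).
\end{equation}
Given the input $i$, two staircases with the $n$ steps $[aS,aS+S-1]$, $0\le a<n$, compute $u=S\lfloor i/S\rfloor$ and $w_u$. Applying \eqref{eq:shift} repeatedly, we obtain $b_u,\dots,b_{u+S-1}$ with $O(S)$ weights and layers. The output is
\[
b_i=-A+\sum_{s=0}^{S-1}\big(b_{u+s}+A-2A\,|i-u-s|\big)_+ .
\]
Indeed, $0\le b_{u+s}+A\le2A$, so the terms with $u+s\ne i$ vanish.
\end{proof}

\subsection{Finding the cell}

The next lemma lets us assume that the network is told which cell contains its input.

\begin{lemma}\label{lm:cell}
Let $\epsilon>0$. Suppose that an architecture with inputs $(\x,\m)\in\R^{2d}$, $W$ weights and $L$ layers provides, for each $f\in F_{r,d}$, a function $h$ with $|f(\x)-h(\x,\m)|\le3\epsilon$ for every cell $\Delta_\m$ and every $\x\in\Delta_\m$. Then some architecture with $(2d+1)W+O(\sqrt M)$ weights and $L+O(1)$ layers has accuracy $4\epsilon$. The implied constants depend only on $d$, and the added weights do not depend on $f$.
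\end{lemma}

\begin{proof}
Let $0<\delta\le\frac1{2d+1}$, and call $y\in[0,M)$ \emph{regular} if its fractional part is at most $1-\delta$. Put $N=\lceil\sqrt M\rceil$. Let $U$ and $V$ be the staircases with $U=aN$ on $[aN,(a+1)N-\delta]$ and $V=a$ on $[a,a+1-\delta]$, for $a=0,\dots,N-1$. The network $\phi(y)=U(y)+V(y-U(y))$ has $O(\sqrt M)$ weights and $O(1)$ layers, and $\phi(y)=\lfloor y\rfloor$ for regular $y$.

Given $\x\in[0,1]^d$, compute for $s=0,\dots,2d$
\[
\y^{(s)}=\big(M-(2d+1)\delta\big)\x+s\delta\,(1,\dots,1)\in[0,M)^d,\qquad
v_s=h\big(\y^{(s)}/M,\ \phi(\y^{(s)})\big),
\]
with $\phi$ applied coordinatewise. In each coordinate, the $2d+1$ points $\y^{(s)}$ are at least $\delta$ apart modulo $1$, so at most one of them is irregular in that coordinate. Hence at least $d+1$ of the points are regular in all coordinates, and for these $|v_s-f(\y^{(s)}/M)|\le3\epsilon$. Since $\|\y^{(s)}/M-\x\|_\infty\le(2d+1)\delta$, equicontinuity lets us choose $\delta$, independently of $f$ and $\x$, so that these values $v_s$ are within $4\epsilon$ of $f(\x)$.

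We output the median of $v_0,\dots,v_{2d}$, which lies in every interval containing $d+1$ of these numbers. The median is the maximum, over all sets of $d+1$ indices, of the minimum over the set, so it costs $O(1)$ weights.
\end{proof}

\subsection{Interpolation along a ray}

Let $\lambda\ge1$ and $M\ge k\lambda$. To the cell $\Delta_\m$ we attach the point $\z_\m=\m/(M-1)\in[0,1]^d$. It is chosen so that, for $\x\in\Delta_\m$,
\[
\z_\m+M(\x-\z_\m)=M\x-\m\in[0,1]^d.
\]
Consequently $\|\x-\z_\m\|_\infty\le\frac1M$ and, by convexity, the cube contains all the points
\[
\x_j=\z_\m+j\lambda(\x-\z_\m),\qquad j=0,\dots,k.
\]
Let $\ell_0,\dots,\ell_k$ be the Lagrange polynomials for the nodes $0,\dots,k$ (so $\ell_0\equiv1$ if $k=0$). For a function $u$ on the cube, set
\[
Iu(\x,\m)=\sum_{j=0}^k\ell_j(1/\lambda)\,u(\x_j).
\]

\begin{lemma}\label{lm:ray}
There is a constant $c\ge1$, depending only on $r$ and $d$, such that for $\x\in\Delta_\m$:
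\begin{enumerate}
\item $|Iu(\x,\m)-u(\z_\m)|\le\frac c\lambda\|u\|_\infty$ for every bounded function $u$;
\item $|If(\x,\m)-f(\x)|\le c\,(\lambda/M)^r$ for every $f\in F_{r,d}$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. We have $u(\z_\m)=\sum_j\ell_j(0)u(\x_j)$, and the polynomials $\ell_j$ are Lipschitz on $[0,1]$.

2. Let $P=P_{\z_\m}$. The polynomial $s\mapsto P(\z_\m+s\lambda(\x-\z_\m))$ has degree at most $k$, so Lagrange's formula at $s=1/\lambda$ gives $IP(\x,\m)=P(\x)$. We may therefore replace $f$ by $f-P$ on the left-hand side. By \eqref{eq:taylor}, $f-P=O((\lambda/M)^r)$ at the points $\x,\x_0,\dots,\x_k$, and the $\ell_j$ are bounded on $[0,1]$.
\end{proof}

\subsection{The refinement step}

Put $K=(2d+1)(k+1)$ and $\theta=\frac{pd}r-1\in(0,1]$, so that $\frac dr=\frac{1+\theta}p$.

\begin{proposition}\label{prop:step}
Let $A\ge1$ be an integer and $0<\epsilon\le1$. If an architecture with $W$ weights and $L$ layers has accuracy $A\epsilon$, then some architecture with at most
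\[
KW+O(\epsilon^{-1/p})\ \text{ weights}\qquad\text{and}\qquad L+O(\epsilon^{-\theta/p})\ \text{ layers}
\]
has accuracy $4\epsilon$. The implied constants depend only on $r$, $d$ and $A$.
\end{proposition}

\begin{proof}
With $c$ from Lemma~\ref{lm:ray}, take $\lambda=cA$ and $M=\lceil(k+2)\lambda\,(c/\epsilon)^{1/r}\rceil$. Then $M\ge\max(2,k\lambda)$, $c(\lambda/M)^r\le\epsilon$ and $M=O(\epsilon^{-1/r})$.

Given $f\in F_{r,d}$, let $g$ be a network of the given architecture whose error $e=f-g$ satisfies $\|e\|_\infty\le A\epsilon$. Define
\[
b_\m=\lfloor e(\z_\m)/\epsilon\rfloor\in\{-A,\dots,A\},\qquad h(\x,\m)=Ig(\x,\m)+\epsilon b_\m .
\]
For $\x\in\Delta_\m$ we have
\begin{equation}\label{eq:three}
f(\x)-h(\x,\m)=\big[f(\x)-If(\x,\m)\big]+\big[Ie(\x,\m)-e(\z_\m)\big]+\big[e(\z_\m)-\epsilon b_\m\big].
\end{equation}
Each bracket is at most $\epsilon$ in absolute value: the first two by Lemma~\ref{lm:ray}, and the third by the choice of $b_\m$.

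We now implement $h$. The points $\x_j$ are affine functions of $(\x,\m)$, so $Ig$ is computed by $k+1$ parallel copies of $g$ and $O(1)$ further weights. To compute $b_\m$, apply Lemma~\ref{lm:table} to the index $i=m_1+Mm_2+\dots+M^{d-1}m_d$, padding the table with zeros, with
\[
n=\lceil\epsilon^{-1/p}\rceil,\qquad S=\lceil M^d/n\rceil=O(\epsilon^{-\theta/p}).
\]
Since $\theta\le1$, we have $S=O(n)$. Thus $h$ has an $f$-independent architecture with $(k+1)W+O(n)$ weights and at most $L+O(S)$ layers. It remains to apply Lemma~\ref{lm:cell} and note that $\sqrt M\le\sqrt{nS}=O(n)$.
\end{proof}

\subsection{Iterating the step}\label{ss:iterate}

Let $\rho=\lceil(2K)^p\rceil\ge2$. For $t=0,1,\dots$ we construct an architecture of accuracy $\rho^{-t}$, with $W_t$ weights and $L_t$ layers. For $t=0$ we take the zero function, with $W_0=1$ and $L_0=0$. For $t\ge1$ we apply Proposition~\ref{prop:step} with $A=4\rho$ and $\epsilon=\rho^{-t}/4$. This gives
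\[
W_t\le KW_{t-1}+C\rho^{t/p},\qquad L_t\le L_{t-1}+C\rho^{t\theta/p},
\]
where $C$ depends only on $r,d,p$. As $K\le\frac12\rho^{1/p}$, the ratios $\omega_t=W_t\rho^{-t/p}$ satisfy $\omega_t\le\frac12\omega_{t-1}+C$ and so are bounded. As $\theta>0$, summing the geometric series gives $L_t=O(\rho^{t\theta/p})$. Hence, for a large enough constant $D=D_{r,d,p}$,
\[
4W_t\le D\rho^{t/p},\qquad L_t\le\big(D\rho^{t/p}\big)^\theta\qquad\text{for all }t.
\]

Given $W\ge D$, take the largest $t$ with $D\rho^{t/p}\le W$ and remove the affine hidden units. The resulting ReLU architecture has at most $W$ weights and at most $W^\theta$ layers. By the maximality of $t$, its accuracy is $\rho^{-t}<\rho D^pW^{-p}$. For $W<D$ the zero function satisfies the same bounds. This proves Theorem~\ref{th:deep}. \qed

\section{Theorem \ref{th:shallow}: proof}\label{sec:proofshallow}

Let $p=\frac rd$. In the proof of Proposition~\ref{prop:step}, replace $\epsilon b_\m$ by the unrounded value $e(\z_\m)$, and compute it from the index $i$ by one staircase with $M^d=O(\epsilon^{-1/p})$ steps. The third bracket in \eqref{eq:three} vanishes, the bound on the number of weights is unchanged, and the step adds only $O(1)$ layers. The iteration of Section~\ref{ss:iterate} now gives $W_t=O(\rho^{t/p})$ and $L_t=O(t)$. The same choice of $t$ yields accuracy $O(W^{-r/d})$ with $O(\log W)$ layers.

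At each step, the only new weights that depend on $f$ are linear in the numbers $f(\z_\m)-g(\z_\m)$. These numbers are continuous in $f$ and in the weights of $g$. By induction on $t$, all the weights are continuous in $f$. \qed

\end{document}
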